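# A Short Proof of the Convergence of Non-Bayesian Social Learning in the Indian Buffet Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Customers in the Indian Buffet Game of Jiang, Chen, Gao and Liu learn the state of a dish by averaging their beliefs, although only those who request the dish observe it. The main learning theorem for this game says that their forecast converges to the true signal distribution. In this paper, we prove it by following one quantity, the inverse square root of the belief in the true state. Its expectation drops in every time slot by at least a multiple of the squared Hellinger error of the forecast, and adding up the drops gives the theorem. No martingale theorem, logarithm or information inequality is needed. We also make explicit a sampling condition that the original proof uses silently, weaken it, and show that it cannot be removed. Finally, we deduce the convergence of the belief itself, which the original paper supported by simulation.

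## I. Introduction

Users who share resources of unknown quality, such as wireless channels, must learn about the resources while competing for them. Jiang, Chen, Gao and Liu [1] modeled this situation as the Indian Buffet Game. Its equilibria within a time slot are computed by backward induction from a common belief. Their usefulness therefore rests on the convergence theorem [1, Theorem 5], according to which this belief eventually gives correct forecasts. That theorem is the subject of the present paper.

In the social learning literature, such theorems are usually proved with martingales. Epstein, Noor and Sandroni [2] treated one agent who mixes prior and posterior, and Jadbabaie et al. [3] treated networks. The proof in [1] is of the same kind. It shows that the belief in the true state is a convergent submartingale, passes to its logarithm, argues that a relative entropy tends to zero, and ends with Gibbs' inequality. Recent work on general aggregation rules uses the Robbins–Siegmund theorem [4]. Closest to our argument is the analysis of diffusion learning [5], [6, Appendix D], where convexity and the nonnegativity of relative entropy show that a logarithmic risk decreases.

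Two ideas are borrowed here from Bayesian prediction. Deducing convergence from a finite total expected error is due to Solomonoff [7], and Hutter [8] did so for the Hellinger distance. Taking square roots of likelihood ratios is a device of Vovk [9] and of Hutter and Muchnik [10]; see also [11, Eq. (6)]. Our observation is that the square root can be applied directly to the averaged belief, whoever requests the dish, so that relative entropy never enters. The contributions are as follows.

1. We give a self-contained proof of the convergence theorem from the convexity of $x^{-1/2}$ and a telescoping sum. It yields almost sure convergence and an explicit bound on the total forecast error.

2. We settle the sampling condition. The statement in [1] has none, but its proof divides by the number of requesting customers in each slot, and so assumes that this number is positive. We only need it to be positive infinitely often. With no condition at all, the statement is false.

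3. As a supplement, we show that the belief concentrates on the true state when that state is identifiable.

Section II recalls the model. Section III contains the proofs, with the whole proof of the main theorem in Section III-B. Section IV examines the sampling condition and compares the arguments, and Section V concludes.

## II. System Model

### A. Customers and Signals

The learning rule treats each dish separately, so we fix one dish. It has an unknown state $\theta^*$ in a finite set $\Theta$. Each $\theta\in\Theta$ determines a distribution $f(\cdot|\theta)$ on a finite or countable signal set $Q$, and we write $f^*=f(\cdot|\theta^*)$.

There are $N$ customers. At the end of slot $t$ they hold a common belief $p^{(t)}$ on $\Theta$, starting from a fixed prior with $p^{(0)}(\theta^*)>0$. Their forecast of the next signal is

$$
\lambda^{(t)}(s)=\sum_{\theta\in\Theta}f(s|\theta)\,p^{(t)}(\theta).
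$$

In slot $t+1$, customer $i$ either requests the dish, $d_i^{(t+1)}=1$, or does not, $d_i^{(t+1)}=0$. The number of requests is $n^{(t+1)}=\sum_i d_i^{(t+1)}$. A signal $s_i^{(t+1)}$ is then drawn, and customer $i$ sees it only after a request. Signals are fresh in each slot and come after the decisions, which gives the following property, also used in [1].

**(A)** For all $i$ and $t$, the signal $s_i^{(t+1)}$ has distribution $f^*$ and is independent of the pair $\big(p^{(t)},d_i^{(t+1)}\big)$.

Nothing else is assumed about the decisions, so the games with and without a budget constraint are both covered. Signals within one slot may depend on each other in any way.

### B. Learning Rule

A customer who sees a signal reports the Bayesian posterior, and any other customer reports the old belief. The new belief is the mean of the $N$ reports:

$$
p^{(t+1)}(\theta)=\frac1N\sum_{i=1}^N\left[1-d_i^{(t+1)}+d_i^{(t+1)}\,\frac{f\big(s_i^{(t+1)}\big|\theta\big)}{\lambda^{(t)}\big(s_i^{(t+1)}\big)}\right]p^{(t)}(\theta).\tag{1}
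$$

Almost surely every signal drawn satisfies $f^*(s)>0$. Since $\lambda^{(t)}(s)\ge p^{(t)}(\theta^*)f^*(s)$, induction shows that (1) is well defined and that every report gives positive weight to $\theta^*$.

## III. Non-Bayesian Social Learning

In this section, we first recall the two notions of convergence from [1]. We then prove weak convergence, which is the main theorem, and derive strong convergence from it.

### A. Two Notions of Convergence

**Definition 1.** The learning rule *converges weakly* along a sample path if $\lambda^{(t)}(s)\to f^*(s)$ for every $s\in Q$. It *converges strongly* if $p^{(t)}(\theta^*)\to1$.

By (1), the belief does not move in a slot without requests. We therefore introduce the event

$$
\mathcal R=\big\{n^{(t)}\ge1\text{ for infinitely many }t\big\}.
$$

### B. Proof of Weak Convergence

Let us define a potential and a forecast error by

$$
V^{(t)}=\frac1{\sqrt{p^{(t)}(\theta^*)}}\ \ge 1,
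$$

$$
h^{(t)}=\frac12\sum_{s\in Q}\Big(\sqrt{\lambda^{(t)}(s)}-\sqrt{f^*(s)}\Big)^2=1-\sum_{s\in Q}\sqrt{\lambda^{(t)}(s)f^*(s)}.\tag{2}
$$

The two forms of the squared Hellinger distance $h^{(t)}$ agree by expanding the square.

**Lemma 1.** *Under (A) and (1),*

$$
\mathbb E\sum_{t=0}^\infty n^{(t+1)}h^{(t)}\le N\big(V^{(0)}-1\big).\tag{3}
$$

*Proof.* Write $d_i$ and $s_i$ for the decision and signal of customer $i$ in slot $t+1$. Applying the convex function $x^{-1/2}$ to the mean (1) at $\theta=\theta^*$ gives

$$
V^{(t+1)}\le\frac{V^{(t)}}N\sum_{i=1}^N\left[1-d_i+d_i\sqrt{\frac{\lambda^{(t)}(s_i)}{f^*(s_i)}}\,\right].
$$

By (A), we may average the $i$-th term over $s_i\sim f^*$ with $p^{(t)}$ and $d_i$ held fixed. By (2), this turns the square root into $1-h^{(t)}$. Since $V^{(t)}\ge1$, we obtain

$$
\mathbb E\,V^{(t+1)}\le\mathbb E\left[V^{(t)}\Big(1-\frac{n^{(t+1)}h^{(t)}}N\Big)\right]\le\mathbb E\,V^{(t)}-\frac1N\,\mathbb E\big[n^{(t+1)}h^{(t)}\big].
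$$

In particular, all these expectations are finite. Summing over $t<T$, using $V^{(T)}\ge1$ and letting $T\to\infty$ gives (3). ∎

**Theorem 1.** *Suppose that (A) holds, that $p^{(0)}(\theta^*)>0$, and that the belief is updated by (1). Then, almost surely on $\mathcal R$,*

$$
\lambda^{(t)}(s)\to f(s|\theta^*)\quad\text{for all }s\in Q.
$$

*In particular, if the dish is requested in every slot, the rule converges weakly with probability one.*

*Proof.* The nonnegative series in (3) has finite expectation, so it converges almost surely. On $\mathcal R$, given $t$, let $k\ge t$ be the first index with $n^{(k+1)}\ge1$. The belief does not move between $t$ and $k$, so

$$
h^{(t)}=h^{(k)}\le n^{(k+1)}h^{(k)}.
$$

The right side is the $k$-th term of a convergent series, and $k\ge t$. Hence $h^{(t)}\to0$, and (2) gives $\lambda^{(t)}(s)\to f^*(s)$ for every $s$. ∎

### C. Proof of Strong Convergence

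This subsection is a supplement to the main theorem. For the network rule of [3], Molavi and Jadbabaie [12] passed from weak to strong convergence with Lévy's form of the Borel–Cantelli lemma, and we use the same tool. It states that, for a filtration $(\mathcal G_t)$ and events $C_t\in\mathcal G_t$, almost surely infinitely many $C_t$ occur if and only if $\sum_t\mathbb P(C_{t+1}|\mathcal G_t)=\infty$ [13, Theorem 5.3.2].

Let $\mathcal G_t$ be generated by the signals up to slot $t$ and the decisions up to slot $t+1$.

**Theorem 2.** *In the setting of Theorem 1, suppose that the signal vector of slot $t+1$ is independent of $\mathcal G_t$, and that its entries are either all equal or mutually independent. If $f(\cdot|\theta)\ne f^*$ for every $\theta\ne\theta^*$, then $p^{(t)}(\theta^*)\to1$ almost surely on $\mathcal R$.*

*Proof.* Fix $\theta'\neq\theta^*$ and choose $s$ with $f^*(s)>f(s|\theta')$. Put

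$$
v^{(t)}=\sum_{\theta\in\Theta}p^{(t)}(\theta)\big(f(s|\theta)-\lambda^{(t)}(s)\big)^2.
$$

For $\varepsilon>0$, let $B_t\in\mathcal G_t$ be the event that $n^{(t+1)}\ge1$ and $v^{(t)}\ge\varepsilon$. Let $C_{t+1}$ be the event that $B_t$ occurs and all signals of slot $t+1$ equal $s$. Then $\mathbb P(C_{t+1}|\mathcal G_t)\ge f^*(s)^N>0$ on $B_t$. On $C_{t+1}$, multiplying (1) by $f(s|\theta)$ and summing over $\theta$ gives

$$
\lambda^{(t+1)}(s)-\lambda^{(t)}(s)=\frac{n^{(t+1)}v^{(t)}}{N\lambda^{(t)}(s)}\ge\frac\varepsilon N.
$$

The following statements hold almost surely on $\mathcal R$. By Theorem 1, only finitely many $C_t$ occur, so by Lévy's lemma only finitely many $B_t$ occur. As the belief is constant between requests, $v^{(t)}<\varepsilon$ for all large $t$. Taking $\varepsilon=1,\frac12,\frac13,\dots$, we get

$$
p^{(t)}(\theta')\big(f(s|\theta')-\lambda^{(t)}(s)\big)^2\le v^{(t)}\to0.
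$$

The squared factor tends to $\big(f(s|\theta')-f^*(s)\big)^2>0$, so $p^{(t)}(\theta')\to0$. Since $\Theta$ is finite, the theorem follows. ∎

## IV. Examples and Comparison

In this section, we check that restricting to $\mathcal R$ loses nothing, and then compare our proof with the earlier ones.

### A. The Sampling Condition

Outside $\mathcal R$ the forecast is eventually constant, so it converges to $f^*$ only if it becomes exactly $f^*$ in finite time. Together with Theorem 1, this decides weak convergence on almost every sample path.

Failure does occur in equilibrium, even in the simulation model of [1]. Let $\Theta=Q=\{1,\dots,5\}$, with $f(s|\theta)=0.6$ for $s=\theta$ and $0.1$ otherwise. Take the uniform prior, $\theta^*=5$ and no budget constraint. Let each of $n$ customers sharing the dish receive $10\gamma s/n-1$, with $\gamma=0.03$. The initial forecast is uniform, so even a lone customer expects $0.3\cdot3-1<0$. Nobody ever requests the dish, and $\lambda^{(t)}(5)=0.2\ne0.6=f^*(5)$ for all $t$.

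On the other hand, suppose that there is no budget constraint and that having the dish alone always gives positive utility. Then the last customer requests it whenever nobody else has. Thus $\mathcal R$ is certain, and weak convergence holds with probability one.

### B. Comparison with Earlier Arguments

The proof in [1] applies Jensen's inequality three times. It also uses the martingale convergence theorem, a limit under a conditional expectation, and Gibbs' inequality. It needs $\lim_t p^{(t)}(\theta^*)>0$, which does not follow merely from the positivity of each term. Finally, it replaces (1) by a mean over the requesting customers only, which is a different rule unless everyone requests. Section III-B uses convexity once, works with (1) itself, and never needs the belief to have a limit.

The shortest alternative we know is to adapt the logarithmic risk of [5], [6] and telescope it as in [7], [8]. This bounds a sum of relative entropies, and a further result such as Pinsker's inequality must then convert them into forecast errors. Our proof keeps the convexity and the telescoping but removes this last stage, because the drop in $V^{(t)}$ already appears as a sum of squares. The price is that the constant in (3) grows like $p^{(0)}(\theta^*)^{-1/2}$ rather than logarithmically, which does not affect convergence.

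When all customers see the same signal and the number of requests is a positive constant, (1) is the Soft-Bayes rule. Weak convergence then also follows by combining the regret bound [14, Theorem 1] with the Hellinger bounds of [8], [10]. Lemma 1 requires neither restriction.

## V. Conclusion

In this paper, we proved the convergence theorem of the Indian Buffet Game by telescoping the expected inverse square root of the belief in the true state. The argument bounds the total forecast error over all requests, with or without a budget constraint. Consequently, the signal distribution of every dish that is requested infinitely often is learned almost surely. With common or independent signals, its state is learned as well whenever it is identifiable.
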